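# STATIONARITY AT THE COST OF ONE GRADIENT ESTIMATE: OPTIMAL DECENTRALIZED MOMENTUM FOR ANALYTIC PROBLEMS ON COMPACT SUBMANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the asymptotic oracle complexity of decentralized stochastic optimization on a compact submanifold when the problem is real-analytic or semialgebraic. Hessian-corrected momentum is known to bring the squared gradient norm below $\epsilon$ with $O(\epsilon^{-3/2})$ queries per node. We show that, under a different schedule, the same iteration needs only $O(1/(n\epsilon))$ queries at each of $n$ nodes, with the optimal constant. After $K$ iterations, the gradient at the output is asymptotically no larger than the error of estimating a single gradient from all $nK$ samples. This extends Polyak–Juditsky efficiency to nonconvex objectives with singular Hessians and singular critical sets. The schedule depends on neither the budget nor the Łojasiewicz exponent. A lower bound for Gaussian noise matches the result at every confidence level, and a normalized variant has nonasymptotic complexity $O(\epsilon^{-1})$ in expectation.

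## 1 INTRODUCTION

Consider $n$ nodes, each with its own data stream, that must agree on a point of a compact submanifold $\mathcal M\subset\mathbb R^D$ by exchanging messages with their neighbors:

$$\min_{x\in\mathcal M}\ F(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\mathbb E_{\xi\sim\mathcal D_i}[F_i(x;\xi)].\tag{1.1}$$

Recursive momentum (Deng & Hu, 2025b) and the Hessian-corrected method DPRSHCM (Anonymous, 2026) reach $\|\operatorname{grad}F\|^2\le\epsilon$ with $O(\epsilon^{-3/2})$ queries per node. The latter paper obtains $O(\epsilon^{-1})$ only with exact gradients. It closes by asking for sharper dependence on worst-case smoothness, oracle bounds and the geometry of $\mathcal M$.

The exponent $3/2$ agrees with Euclidean lower bounds (Arjevani et al., 2020; 2023). Those bounds choose a new objective, in a higher dimension, for each $\epsilon$. On a continuing data stream the objective is fixed, and it is often polynomial or analytic. We ask what stationarity costs in that setting.

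There is a natural benchmark. Suppose the network spent all $nK$ samples estimating the gradient at one given point. Its error would be approximately Gaussian with covariance $\Sigma/(nK)$, where $\Sigma$ is the noise covariance there. Near a nondegenerate minimizer, averaged stochastic gradient descent finds a point whose true gradient has this same distribution (Polyak & Juditsky, 1992).

However, that theory linearizes the gradient and inverts the Hessian. An analytic function may vanish to any finite order, and its critical set may have positive dimension and singularities. Linearization is then unavailable, and averaging can converge at an arbitrarily slow polynomial rate (Section 7). We show that the benchmark is nevertheless attained.

The paper has three results.

- **Efficiency without nondegeneracy.** With momentum parameter $1/k$ and stepsize slightly below $k^{-1/2}$, DPRSHCM converges almost surely to a critical point. Its rescaled negative gradient is asymptotically an orthogonal projection of the benchmark error (Theorem 6.1). The limit bound involves only the tangential gradient noise at that critical point.
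- **A nonasymptotic bound in expectation.** With a prescribed budget and normalized steps, stochastic gradients give the $O(\epsilon^{-1})$ complexity previously proved with exact gradients (Theorem 6.2).
- **A matching lower bound.** Under Gaussian noise, no algorithm improves the constant in Theorem 6.1 at any confidence level, even if it is centralized and sees the entire sampled functions (Theorem 6.3).

## 2 RELATED WORK

Decentralized Riemannian methods were developed by Chen et al. (2021) and Deng & Hu (2025a;b). Li & Hu (2026) obtain linear speedup on the Stiefel manifold. DPRSHCM builds on the Euclidean estimators of Cutkosky & Orabona (2019) and Tran & Cutkosky (2022). The iteration studied here is due to Anonymous (2026). We change its schedule and output window.

Asymptotic efficiency is known at nondegenerate minimizers (Polyak & Juditsky, 1992; Tripuraneni et al., 2018), and along smooth manifolds of minimizers that are nondegenerate in the normal directions (Dereich & Kassing, 2023). The momentum parameter $1/k$ comes from ROOT-SGD (Li et al., 2022), which attains the sharp constant for strongly convex objectives. For convex objectives, $\epsilon^{-1}$ is attainable up to logarithms (Foster et al., 2019).

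Łojasiewicz inequalities give convergence of descent methods (Absil et al., 2005), stochastic gradient descent (Tadić, 2015) and finite-sum Riemannian methods (Zhang, 2026). Closest in rate is Fatkhullin et al. (2022), who combine variance reduction with a *global* gradient-dominance inequality and tune the method to its parameters. That inequality excludes saddle points and nonglobal minima. To our knowledge, Theorem 6.1 is new even for one node.

Our geometric argument borrows the use of Thom's stratification condition from Kurdyka et al. (2000), and the tangency of curves to strata from Davis et al. (2020).

## 3 PRELIMINARIES

### 3.1 NOTATION

Norms are Euclidean. Bold letters stack node variables, and $\hat z:=n^{-1}\sum_i z_i$. The symbol $\mathbb E_k$ denotes expectation given the samples of iterations $1,\dots,k$. We write $\Rightarrow$ for convergence in distribution.

### 3.2 COMPACT SUBMANIFOLDS

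Let $P_x$ be the orthogonal projector onto $T_x\mathcal M$, and let $\mathcal P$ be the metric projection onto $\mathcal M$. For each $\lambda>1$ there is a tube around $\mathcal M$ on which $\mathcal P$ is smooth and $\lambda$-Lipschitz, and $D\mathcal P(x)=P_x$ on $\mathcal M$ (see Deng & Hu, 2025a). We write $g:=\operatorname{grad}F$.

### 3.3 STATIONARY POINTS

The critical set is $\mathcal C:=\{x\in\mathcal M:g(x)=0\}$. The mean of the nodes is $\bar x:=\mathcal P(\hat x)$. A network state is *$\epsilon$-stationary* if $\|g(\bar x)\|^2\le\epsilon$ and $n^{-1}\|\mathbf x-\bar{\mathbf x}\|^2\le\epsilon$. We consider this criterion both with prescribed probability and in expectation.

## 4 PROBLEM AND ASSUMPTIONS

The first three assumptions describe the setting of Anonymous (2026).

**Assumption 4.1 (Smoothness).** *$\mathcal M$ is a compact $C^\infty$ embedded submanifold of dimension $m\ge1$. Each $f_i$ has a Lipschitz Hessian near $\operatorname{conv}\mathcal M$.*

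**Assumption 4.2 (Network).** *The mixing matrix $W$ is symmetric and doubly stochastic, and $\sigma_2:=\|W-n^{-1}\mathbf 1\mathbf 1^\top\|_{\rm op}<1$.*

**Assumption 4.3 (Oracle).** *The samples $\xi_{i,k}\sim\mathcal D_i$ are independent, and the sample losses are $C^2$. For $x\in\mathcal M$ and $u\in T_x\mathcal M$, the vectors $\nabla F_i(x;\xi)$ and $\nabla^2F_i(x;\xi)u$ are unbiased, with variances at most $\nu^2$ and $\sigma_H^2\|u\|^2$.*

**Assumption 4.4 (Subanalytic objective).** *The graph of $F|_{\mathcal M}$ is subanalytic.*

Assumption 4.4 holds if $\mathcal M$ and $F$ are real-analytic, and also if they are semialgebraic. It concerns only the average objective and supplies no parameter to the algorithm.

Define the noise covariance

$$\Sigma(x):=\frac1n\sum_{i=1}^n\operatorname{Cov}\big(P_x\nabla F_i(x;\xi)\big),\qquad \operatorname{tr}\Sigma(x)\le\nu^2 .$$

## 5 HESSIAN-CORRECTED MOMENTUM WITH A UNIVERSAL SCHEDULE

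DPRSHCM corrects its estimator with the ambient derivative of the sampled Riemannian gradient:

$$\overline{\operatorname{Hess}}\,F_i(x;\xi)[u]:=DP_x[u]\,\nabla F_i(x;\xi)+P_x\nabla^2F_i(x;\xi)u .$$

We run it with momentum parameter $1/k$ and stepsize

$$\alpha_k:=\frac{a}{\sqrt k\,\log^3(ek)}.\tag{5.1}$$

**Algorithm 1** DPRSHCM with schedule (5.1)

**Input:** a common point $x_{i,0}=x_{i,1}\in\mathcal M$, $\mathbf s_0=\mathbf d_0=0$, a scale $a>0$, and a clipping radius $L_d>\max_{i,x}\|\operatorname{grad}f_i(x)\|$.

For $k=1,2,\dots$, node $i$ computes:

1. $u_{i,k}=P_{x_{i,k}}(x_{i,k}-x_{i,k-1})$.
2. $q_{i,k}=(1-\frac1k)\big(d_{i,k-1}+\overline{\operatorname{Hess}}\,F_i(x_{i,k};\xi_{i,k})[u_{i,k}]\big)+\frac1k\operatorname{grad}F_i(x_{i,k};\xi_{i,k})$.
3. $d_{i,k}$, the projection of $q_{i,k}$ onto the centered ball of radius $L_d$.
4. $s_{i,k}=\sum_jW_{ij}s_{j,k-1}+d_{i,k}-d_{i,k-1}$ and $v_{i,k}=P_{x_{i,k}}s_{i,k}$.
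5. $x_{i,k+1}=\mathcal P\big(\sum_jW_{ij}x_{j,k}-\alpha_kv_{i,k}\big)$.

**Output at time $K\ge3$:** $\mathbf x_{\hat k}$, where $\hat k$ is independent of the samples and uniform on the set $\mathcal I_K$ of the last $\lceil K/\log K\rceil$ indices up to $K$.

Two competing requirements motivate (5.1). When the search direction has size $k^{-1/2}$, the correction noise is negligible if $\alpha_k=o(k^{-1/2})$. On the other hand, descent on an analytic function for time $K\alpha_K$ leaves a typical gradient of order at most $(K\alpha_K)^{-1-c}$, for some unknown $c>0$. This must be $o(K^{-1/2})$. Schedule (5.1) meets both requirements for every $c$.

The following geometric lemma takes the place of linearization. A point with a small gradient lies near a piece of the critical set whose chords are almost orthogonal to that gradient. The proof is in Appendix A.

**Lemma 5.1 (Flat pieces of the critical set).** *Suppose Assumptions 4.1 and 4.4 hold. There is a constant $C_D$, depending only on $D$, with the following property. For each $\eta\in(0,1)$ there are finitely many sets $\mathcal A_l\subset\mathcal C$, unit vectors $u_l$, and constants $C,\kappa,\epsilon_0>0$ such that:*

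*(a) $|\langle u_l,y-y'\rangle|\le C_D\eta\|y-y'\|$ for all $y,y'\in\mathcal A_l$.*

*(b) If $0<\|g(x)\|\le\epsilon_0$, then for some $l$,*

$$\Big\|\frac{g(x)}{\|g(x)\|}-u_l\Big\|\le\eta,\qquad \operatorname{dist}(x,\mathcal A_l)\le C\|g(x)\|^\kappa .$$

## 6 CONVERGENCE ANALYSIS

Let $\gamma_{i,k}:=\operatorname{grad}F_i(x_{i,k};\xi_{i,k})-\operatorname{grad}f_i(x_{i,k})$. We compare the rescaled output gradient with the rescaled mean of all the gradient noise:

$$Y_K:=\sqrt{nK}\;g(\bar x_{\hat k}),\qquad Z_K:=\frac1{\sqrt{nK}}\sum_{k=1}^K\sum_{i=1}^n\gamma_{i,k}.$$

The proofs are in Appendices B–D.

### 6.1 DIMINISHING STEPSIZES

Call $x\in\mathcal C$ *essentially isolated* if $\Sigma(x)(y-y')=o(\|y-y'\|)$ as $y,y'\to x$ within $\mathcal C$. Every isolated critical point qualifies, however degenerate it is. So does every point of an isolated critical orbit of a compact group of isometries that preserves the sample losses.

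**Theorem 6.1 (Asymptotic efficiency).** *Suppose Assumptions 4.1–4.4 hold. There is $\bar a>0$, depending only on $\mathcal M$, $W$ and $L_d$, such that Algorithm 1 with $a\le\bar a$ has the following properties.*

*(i) Almost surely, every node's trajectory has finite length, and all nodes converge to the same $x_\infty\in\mathcal C$. Moreover, $\|\mathbf x_k-\bar{\mathbf x}_k\|^2\le C\alpha_k^2=o(1/k)$ for a deterministic $C$.*

*(ii) We have $Z_K\Rightarrow Z$, where $Z$ is conditionally $\mathcal N(0,\Sigma(x_\infty))$ given $x_\infty$, and*

$$\langle Y_K,\,Y_K+Z_K\rangle\to0\quad\text{in probability}.\tag{6.1}$$

*Consequently, for every $t>0$,*

$$\limsup_{K\to\infty}\ \mathbb P\Big(\|\operatorname{grad}F(\bar x_{\hat k})\|^2\ge\frac{t}{nK}\Big)\le\mathbb P\big(\|Z\|^2\ge t\big).\tag{6.2}$$

*(iii) On the event that $x_\infty$ is essentially isolated, $Y_K+Z_K\to0$ in probability. If this event has probability one, then $\sqrt{nK}\operatorname{grad}F(\bar x_{\hat k})\Rightarrow Z$.*

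Fix $\delta\in(0,1)$ and any $t$ with $\mathbb P(\|Z\|^2\ge t)<\delta$. For all sufficiently small $\epsilon$, the output after

$$K=\Big\lceil\frac{t}{n\epsilon}\Big\rceil$$

iterations is $\epsilon$-stationary with probability at least $1-\delta$. An iteration costs each node one stochastic gradient and one Hessian–vector product. For $\nu>0$, one may always take $t=4\nu^2\log(2/\delta)$, since $\mathbb E\exp(\|Z\|^2/4\nu^2)\le\sqrt2$. This count contains no smoothness constant, Hessian variance, proximal smoothness radius or spectral gap.

### 6.2 CONSTANT STEPSIZE

For a bound in expectation, we use the length functional of Kurdyka (1998):

$$\ell_F:=\int_{F(\mathcal M)}\frac{dy}{\min\{\|g(x)\|:F(x)=y\}} .$$

It is finite under Assumptions 4.1 and 4.4 (Appendix A).

**Theorem 6.2 (Complexity in expectation).** *Suppose Assumptions 4.1–4.4 hold, and fix $\ell>12\ell_F$. Run Algorithm 1 without clipping, replacing $\alpha_kv_{i,k}$ by $(\ell/K)\,v_{i,k}/\|v_{i,k}\|$, with $0/0:=0$. Let $\tilde k$ minimize $\|v_{1,k}\|$ over $\lceil K/2\rceil\le k<K$. Then, for all $K\ge K_0$,*

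$$\mathbb E\|\operatorname{grad}F(\bar x_{\tilde k})\|^2\le\frac CK,\qquad \|\mathbf x_{\tilde k}-\bar{\mathbf x}_{\tilde k}\|^2\le\frac C{K^2}.$$

*The constants $C$ and $K_0$ depend only on $\ell$, $\mathcal M$, $W$, $\nu$, $\sigma_H$ and bounds on the gradients, Hessians and Hessian Lipschitz constants of the $f_i$.*

The output rule requires one final broadcast from node 1. On a semialgebraic manifold, $\ell_F$ is uniformly bounded over polynomials of a given degree. For PCA, therefore, the theorem has no dependence on eigenvalue gaps.

### 6.3 A MATCHING LOWER BOUND

Fix any $\mathcal M$ and $f_i$ satisfying Assumptions 4.1 and 4.4. Consider the losses $f_i(x)+\langle\xi,x\rangle$ with $\xi\sim\mathcal N(\vartheta,\varsigma^2I)$, where only $\vartheta$ is unknown. The objective is $F_\vartheta=F+\langle\vartheta,\cdot\rangle$. Theorem 6.1 applies for every $\vartheta$, with $\|Z\|^2\sim\varsigma^2\chi_m^2$.

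**Theorem 6.3 (Optimality of the constant).** *Let $\vartheta\sim\mathcal N(0,\rho^2I)$, for any $\rho>0$. Every possibly randomized function $\tilde x_K\in\mathcal M$ of $nK$ samples satisfies, for all $t>0$,*

$$\mathbb P\Big(\|\operatorname{grad}F_\vartheta(\tilde x_K)\|^2\ge\frac t{nK}\Big)\ge\mathbb P\Big(\varsigma^2\chi^2_m\ge t\Big(1+\frac{\varsigma^2}{nK\rho^2}\Big)\Big).$$

*In particular, for every algorithm and every $t$, there is a fixed $\vartheta$ for which the upper limit of the failure probability is at least the right side of (6.2).*

The inequality permits $\rho\to0$ with $K\rho^2\to\infty$. Thus the lower bound persists in shrinking neighborhoods of any degenerate objective.

## 7 EXAMPLES

**Principal component analysis.** The PCA objective is polynomial on the Stiefel manifold, so (6.2) holds for every spectrum when the data have finite fourth moments. If the eigenvalues are distinct, $\mathcal C$ is a finite union of orbits under change of basis, and part (iii) applies too.

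**A degenerate minimizer.** On the unit circle with angle $\phi$, let $F=\frac14\sin^4\phi$, with the noise of Section 6.3 and $\vartheta=0$. On the event of convergence to $\phi=0$, part (iii) shows that $(nK)^{1/6}\phi_{\hat k}$ converges in law to the cube root of an $\mathcal N(0,\varsigma^2)$ variable. The local empirical risk minimizer has the same limit.

**Failure of iterate averaging.** Consider noiseless gradient flow on $\frac12(y-x^2)^2+x^{2r}$, with integer $r\ge3$. Along its center manifold at the origin, $y=x^2+O(x^{2r})$ and $x(t)\sim ct^{-b}$, where $b=1/(2r-2)$. At the time average of the trajectory, the $y$-derivative of the objective is asymptotic to

$$c^2\Big(\frac1{1-2b}-\frac1{(1-b)^2}\Big)\,t^{-1/(r-1)} .$$

The average leaves the curved valley, and the decay exponent tends to zero as $r$ grows.

## 8 CONCLUSIONS AND LIMITATIONS

For a fixed analytic or semialgebraic problem, finding a stationary point is asymptotically no more expensive than estimating one gradient. DPRSHCM attains this cost with a single schedule and one mixing step per iteration.

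Theorem 6.1 is a limit theorem in probability. It does not bound the transient, which may be long, and it does not improve worst-case bounds over all smooth objectives. Its output is drawn from a final window, and we have not proved (6.2) for the last iterate. The limit point is only shown to be critical. Theorem 6.2 is nonasymptotic, but its constant is not sharp and $\ell_F$ may grow rapidly with the dimension.

## A PROPERTIES OF SUBANALYTIC FUNCTIONS

Under Assumptions 4.1 and 4.4, $g$ is continuous and subanalytic, and so are the bounded sets constructed from it below. We use four published results.

**(S1) Gradient inequality** (Bolte et al., 2007, with compactness of $\mathcal M$). For each $c\in\mathbb R$ there are $\theta\in(\frac12,1)$ and $C,\delta>0$ such that $|F(x)-c|^\theta\le C\|g(x)\|$ whenever $|F(x)-c|<\delta$.

**(S2) Distance inequality** (Bierstone & Milman, 1988, Theorem 6.4). If $A\subset\mathcal M$ is compact and subanalytic and meets $\mathcal C$, then $\operatorname{dist}(x,A\cap\mathcal C)\le C\|g(x)\|^\kappa$ on $A$, for some $C,\kappa>0$.

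**(S3) Thom stratification** (Loi, 1997). There is a finite partition of $\mathcal M$ into $C^1$ submanifolds, called strata, such that $\mathcal C$ is a union of strata and $F$ has constant rank on each. If $x_j\in S'$ converge to $x\in S$ and $\ker D(F|_{S'})(x_j)\to T$, then $\ker D(F|_S)(x)\subset T$.

**(S4) Quasiconvex decomposition** (Kurdyka, 1992). Every bounded subanalytic subset of $\mathbb R^D$ is a finite union of sets within each of which any two points $y,y'$ are joined by an arc of length at most $C_D\|y-y'\|$. The constant depends only on $D$.

By (S1), the integrand defining $\ell_F$ is at most $C|y-c|^{-\theta}$ near each $c$, so $\ell_F<\infty$.

For polynomials on a semialgebraic manifold, choose a semialgebraic curve $x(y)$ attaining the minimum on each level set. Then $1=\langle g(x(y)),x'(y)\rangle$ except at finitely many $y$, so $\ell_F$ is at most the length of this curve. Such lengths are uniformly bounded in a bounded semialgebraic family. This argument is due to D'Acunto & Kurdyka (2021).

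*Proof of Lemma 5.1.* Take a finite $\eta$-net of the unit sphere. For each $u$ in the net, put

$$O_u:=\{x:g(x)\ne0,\ \|g(x)/\|g(x)\|-u\|\le\eta\},\qquad \mathcal C_u:=\mathcal C\cap\overline{O_u}.$$

Let $x\in\mathcal C_u$ lie in the stratum $S$. Choose $x_j\in O_u$ converging to $x$. After passing to a subsequence, the $x_j$ lie in one stratum $S'$, the kernels in (S3) converge to some $T$, and $g(x_j)/\|g(x_j)\|\to u'$.

Each $g(x_j)$ is orthogonal to the corresponding kernel, so $u'\perp T$. Since $S\subset\mathcal C$, we have $D(F|_S)=0$, and hence $T_xS\subset T$. As $\|u-u'\|\le\eta$,

$$|\langle u,v\rangle|\le\eta\|v\|\qquad\text{for all }v\in T_xS.\tag{A.1}$$

Split each $\mathcal C_u$ by (S4), and pair every piece with $u$. The velocity of a Lipschitz arc is almost everywhere tangent to the stratum containing its position. Indeed, this holds at each point of differentiability that is not isolated in the preimage of that stratum. Integrating (A.1) along the arcs from (S4) proves (a).

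If $\mathcal C_u$ is empty, then $\|g\|$ is bounded away from zero on $O_u$. Choose $\epsilon_0$ below all these bounds. For the other $u$, (S2) applied to $\overline{O_u}$ proves (b). ∎

## B NETWORK AND ESTIMATOR BOUNDS

These estimates follow Deng & Hu (2025a) and Anonymous (2026). Their constants are deterministic. Write $g_k=g(\bar x_k)$, $\Phi_k=F(\bar x_k)$ and $c_k=\|\mathbf x_k-\bar{\mathbf x}_k\|$.

**Lemma B.1 (Consensus and mean dynamics).** *There are $\bar h>0$ and $\varrho\in[\frac12,1)$, depending only on $\mathcal M$ and $W$, with the following property. Suppose $c_1=0$ and $x_{i,k+1}=\mathcal P(\sum_jW_{ij}x_{j,k}-w_{i,k})$, where $w_{i,k}\in T_{x_{i,k}}\mathcal M$ and $\|\mathbf w_k\|\le h_k\le\bar h$. Put $\beta_k:=\sum_{j=1}^k\varrho^{k-j}h_j$. Then*

$$c_k+c_{k+1}+\|\mathbf x_{k+1}-\mathbf x_k\|\le C\beta_k,\tag{B.1}$$

$$\bar x_{k+1}=\bar x_k-\hat w_k+O(\beta_k^2),\qquad \Phi_{k+1}=\Phi_k-\langle g_k,\hat w_k\rangle+O(\beta_k^2).\tag{B.2}$$

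*Proof.* Choose $\lambda>1$ with $\varrho:=\max\{\lambda\sigma_2,\frac12\}<1$. The point $\bar x_{k+1}$ minimizes the sum of squared distances to the nodes over $\mathcal M$. Hence, while $c_k+h_k$ is small,

$$c_{k+1}\le\|\mathbf x_{k+1}-\bar{\mathbf x}_k\|\le\lambda(\sigma_2c_k+h_k).$$

For small $\bar h$, induction keeps all arguments of $\mathcal P$ in the tube and gives $c_{k+1}\le\lambda\beta_k$. Since $\beta_{k-1}\le2\beta_k$, (B.1) follows.

Let $z_i=\sum_jW_{ij}(x_{j,k}-x_{i,k})$, so that $\sum_iz_i=0$. Taylor expansion of $\mathcal P$ and Lipschitz continuity of $P_x$ give

$$x_{i,k+1}=x_{i,k}+P_{\bar x_k}z_i-w_{i,k}+O(\beta_k^2).$$

Expanding $x_{i,k}=\mathcal P(x_{i,k})$ about $\hat x_k$ and averaging gives $\hat x_k-\bar x_k=O(c_k^2)$. Averaging the last display therefore proves the first part of (B.2). The second part is Taylor's formula for $F\circ\mathcal P$. ∎

**Estimator error.** Let $e_{i,k}=d_{i,k}-\operatorname{grad}f_i(x_{i,k})$. Let $\zeta_{i,k}$ be the sampled correction minus its conditional mean, and put

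$$r_{i,k}=\operatorname{grad}f_i(x_{i,k-1})+\overline{\operatorname{Hess}}\,f_i(x_{i,k})[u_{i,k}]-\operatorname{grad}f_i(x_{i,k}).$$

Line 2 of the algorithm becomes

$$q_{i,k}-\operatorname{grad}f_i(x_{i,k})=(1-\tfrac1k)(e_{i,k-1}+r_{i,k}+\zeta_{i,k})+\tfrac1k\gamma_{i,k}.\tag{B.3}$$

Both noise terms are martingale differences. The map $(\operatorname{grad}f_i)\circ\mathcal P$ has a Lipschitz derivative, and $r_{i,k}$ is its Taylor remainder. Thus (B.1) and Assumption 4.3 give

$$\|r_{i,k}\|\le C\beta_{k-1}^2,\qquad\mathbb E_{k-1}\|\zeta_{i,k}\|^2\le C\beta_{k-1}^2,\qquad\mathbb E_{k-1}\|\gamma_{i,k}\|^2\le\nu^2.\tag{B.4}$$

Multiply (B.3) by $k$, average over the nodes and sum:

$$k\hat e_k=\underbrace{\sum_{j\le k}\hat\gamma_j}_{N_k}+\underbrace{\sum_{j\le k}(j-1)\hat\zeta_j}_{H_k}+\underbrace{\sum_{j\le k}(j-1)\hat r_j}_{R_k}+\underbrace{\sum_{j\le k}j(\hat d_j-\hat q_j)}_{B_k}.\tag{B.5}$$

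**Tracking error.** Line 4 preserves $\hat s_k=\hat d_k$. Put $T_k:=\|\mathbf s_k-\mathbf 1\otimes\hat d_k\|$. Since clipping is nonexpansive and fixes $d_{i,k-1}$,

$$T_k\le\sigma_2T_{k-1}+\|\mathbf d_k-\mathbf d_{k-1}\|,\qquad \mathbb E_{k-1}\|\mathbf d_k-\mathbf d_{k-1}\|^2\le C\Big(\beta_{k-1}^2+\frac{1+\|\mathbf d_{k-1}\|^2}{k^2}\Big).\tag{B.6}$$

## C PROOF OF THEOREM 6.1

Clipping and (B.6) bound $\|\mathbf s_k\|$ by a constant depending only on $W$ and $L_d$. For small $a$, Lemma B.1 therefore applies with $h_k=\alpha_k\|\mathbf s_k\|$. Since $\alpha_j/\alpha_k\le C(1+k-j)$ for $j\le k$, we have $\beta_k\le C\alpha_k$. In particular, $\sum_k\beta_k^2\le C$.

Put $\varepsilon_k:=\hat d_k-g_k=\hat e_k+O(\beta_k)$. Since $\hat w_k=\alpha_kP_{\bar x_k}\hat d_k+O(c_kh_k)$, (B.2) reads

$$\bar x_{k+1}-\bar x_k=-\alpha_k(g_k+P_{\bar x_k}\varepsilon_k)+O(\beta_k^2),\tag{C.1}$$

$$\Phi_{k+1}-\Phi_k=-\alpha_k\langle g_k,g_k+\varepsilon_k\rangle+O(\beta_k^2).\tag{C.2}$$

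Define

$$\omega_k:=\alpha_k(\|g_k\|^2+\|\mathbf s_k\|^2),\qquad Q_K:=\sum_{k\ge K}\omega_k,\qquad V_K:=\sum_{k\le K}k^2\beta_k^2,\qquad b_k:=\sqrt k\,\alpha_k .$$

Note that $b_k\to0$. By Cauchy–Schwarz,

$$\beta_k^2\le C\sum_{j\le k}\varrho^{k-j}\alpha_j\omega_j,\qquad\text{and hence}\qquad V_K\le C\sum_{j\le K}j^{3/2}b_j\omega_j.\tag{C.3}$$

In almost sure statements below, constants may depend on the sample path.

### C.1 PATHWISE BOUNDS

**Lemma C.1 (Estimator bounds).** *Almost surely, $B_k$ is eventually constant, $\sum_kT_k^2<\infty$, and*

$$\|R_k\|^2\le CV_k,\qquad k^2\|\hat e_k\|^2\le C(k+V_k)\log^2(ek).\tag{C.4}$$

*Proof.* Fix $i$, and let $X_k$ be the squared norm of the left side of (B.3). Clipping gives $\|e_{i,k}\|^2\le\min\{X_k,4L_d^2\}$. By (B.4), for $k\ge2$,

$$\mathbb E_{k-1}X_k\le(1-\tfrac1k)X_{k-1}+C(\alpha_{k-1}^2+k^{-2}).$$

The last term is summable. By the supermartingale convergence theorem, $X_k$ converges and $\sum_kX_{k-1}/k<\infty$, so $X_k\to0$. Since $L_d$ strictly exceeds every local gradient norm, clipping occurs only finitely often.

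Next, (B.6) gives $\mathbb ET_k^2\le C\alpha_k^2$, which is summable. Cauchy–Schwarz gives $\|R_k\|^2\le C(\sum_j\beta_j^2)V_k\le CV_k$.

Finally, put $U_k=k+2+V_{k-1}$. This sequence is predictable and increasing, and $U_k\le Ck^3$. The $k$th increment of $N_k+H_k$ has conditional second moment at most $C(U_k-U_{k-1})$. Also,

$$\sum_k\frac{U_k-U_{k-1}}{U_k\log^2U_k}\le\int_2^\infty\frac{du}{u\log^2u}<\infty .$$

Dividing these increments by $\sqrt{U_k}\log U_k$ therefore gives an $L^2$-bounded martingale. Kronecker's lemma yields $N_k+H_k=o(\sqrt{U_k}\log U_k)$ almost surely. Substituting in (B.5) proves (C.4). ∎

**Lemma C.2 (A rate independent of the Łojasiewicz exponent).** *Almost surely, $Q_K=O(K^{-1/2})$, $V_K=o(K)$ and $\sum_k\beta_k<\infty$.*

*Proof. Step 1: Summed descent.* We have $\|\mathbf s_k\|^2=n\|g_k+\varepsilon_k\|^2+T_k^2$. Hence (C.2) gives

$$\omega_k\le(4n+2)(\Phi_k-\Phi_{k+1})+C\alpha_k(\|\hat e_k\|^2+T_k^2)+C\beta_k^2 .$$

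We sum over $K\le k\le K'$, writing $\chi_{j,K}:=\min\{1,j/K\}^{3/2}$. Lemma C.1 gives $\sum_{k\ge K}\alpha_kT_k^2\le CK^{-1/2}$. By (C.3) and (C.4),

$$\sum_{k=K}^{K'}\alpha_k\|\hat e_k\|^2\le C\sum_{k=K}^{K'}\frac{k+V_k}{k^{5/2}}\le CK^{-1/2}+C\sum_{j\le K'}b_j\chi_{j,K}\omega_j .$$

The sum of the $\beta_k^2$ obeys the same bound, by (C.3) and $\varrho^{(K-j)_+}\le C\chi_{j,K}$. Therefore

$$\sum_{k=K}^{K'}\omega_k\le C|\Phi_K-\Phi_{K'+1}|+CK^{-1/2}+C\sum_{j\le K'}b_j\chi_{j,K}\omega_j.\tag{C.5}$$

Take $K=1$. Since $b_j\to0$, all but finitely many terms of the last sum can be absorbed on the left. Thus $Q_1<\infty$. By (C.2), $\sum_k|\Phi_{k+1}-\Phi_k|<\infty$, so $\Phi_k$ has a limit $\Phi_\infty$.

Put $S_K:=\sum_j\chi_{j,K}\omega_j$. Letting $K'\to\infty$ in (C.5) gives, for every $\eta>0$,

$$Q_K\le C|\Phi_K-\Phi_\infty|+\eta S_K+C_\eta K^{-1/2}.\tag{C.6}$$

*Step 2: The gradient inequality.* Since $Q_{\lceil K/2\rceil}\le3S_K$, some $k\in[K/2,K]$ has $\|g_k\|^2\le CS_K/(K\alpha_K)$. For large $K$, apply (S1) at the level $\Phi_\infty$, and then Young's inequality:

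$$|\Phi_k-\Phi_\infty|\le C\Big(\frac{S_K}{K\alpha_K}\Big)^{\frac1{2\theta}}\le\eta S_K+C_\eta(K\alpha_K)^{-\frac1{2\theta-1}} .$$

Because $\theta<1$, the last term is $O(K^{-1/2})$. Apply (C.6) at $k$, and use $Q_K\le Q_k$ and $S_k\le3S_K$. For sufficiently small $\eta$, this gives

$$Q_K\le\tfrac13S_K+CK^{-1/2}.$$

*Step 3: Closing the recursion.* Let $M_K:=\max_{j\le K}\sqrt j\,Q_j$. Summation by parts gives

$$S_K=K^{-3/2}\sum_{j\le K}\big(j^{3/2}-(j-1)^{3/2}\big)Q_j\le\tfrac32K^{-1/2}M_K .$$

Hence $\sqrt K\,Q_K\le\frac12M_K+C$, so $M_K$ is bounded. Both $Q_K$ and $S_K$ are therefore $O(K^{-1/2})$.

It follows that $\sum_{j\le K}j^{3/2}\omega_j=O(K)$. Together with (C.3) and $b_j\to0$, this gives $V_K=o(K)$. Finally, Cauchy–Schwarz on dyadic blocks gives

$$\sum_k\beta_k\le C\sum_k\alpha_k\|\mathbf s_k\|\le C\sum_{l\ge0}\big(2^l\alpha_{2^l}Q_{2^l}\big)^{1/2}\le C\sum_{l\ge0}(1+l)^{-3/2}<\infty.\qquad∎$$

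By (B.1), the trajectories have finite length and a common limit $x_\infty$. Since $Q_1<\infty$ and $\sum_k\alpha_k=\infty$, this limit is critical. Also $c_k\le C\alpha_k$. This proves part (i).

### C.2 THE ESTIMATOR ON THE OUTPUT WINDOW

Let $\Pi$ be the orthogonal projector onto the range of $\Sigma(x_\infty)$. This range is contained in $T_{x_\infty}\mathcal M$.

**Lemma C.3 (Gaussian approximation).** *We have $Z_K\Rightarrow Z$ stably. Moreover, in probability,*

$$\max_{k\in\mathcal I_K}\|\sqrt{nK}\,\varepsilon_k-Z_K\|+\|Z_K-\Pi Z_K\|\to0.\tag{C.7}$$

*Proof.* Integrating sampled Hessian–vector products along curves in $\mathcal M$ shows that $x\mapsto P_x\nabla F_i(x;\cdot)$ is continuous into $L^2$. Its covariance is therefore continuous. By compactness, its squared norms are uniformly integrable.

Thus the martingale defining $Z_K$ satisfies the conditional Lindeberg condition, and its conditional covariance converges almost surely to $\Sigma(x_\infty)$. These two conditions give stable convergence to the stated Gaussian mixture (Hall & Heyde, 1980, Corollary 3.1, with the Cramér–Wold device). Stability gives $(Z_K,\Pi)\Rightarrow(Z,\Pi)$. Since $\Pi Z=Z$, the second term of (C.7) tends to zero.

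For the first term, use (B.5). By Lemmas C.1 and C.2, $\max_{k\le K}\|R_k+B_k\|=o(\sqrt K)$ almost surely. Stop $H_k$ just before its predictable quadratic variation exceeds $\delta K$. Doob's inequality gives

$$\mathbb P\Big(\max_{k\le K}\|H_k\|^2\ge\eta K\Big)\le\frac\delta\eta+\mathbb P(CV_K>\delta K).$$

Hence $\max_{k\le K}\|H_k\|/\sqrt K\to0$ in probability. Doob's inequality also gives $\mathbb E\max_{k\in\mathcal I_K}\|N_k-N_K\|^2=O(|\mathcal I_K|)=o(K)$.

Finally, $K/k\to1$ and $\sqrt K\beta_k\to0$ uniformly on $\mathcal I_K$. Since $Z_K=\sqrt{n/K}\,N_K$ is tight, (C.7) follows. ∎

### C.3 THE PROJECTION IDENTITY

**Lemma C.4 (Rescaled trajectories).** *Fix a sample path on which Lemmas C.1 and C.2 hold. Suppose that, along a sequence $K\to\infty$,*

$$\max_{k\in\mathcal I_K}\|\sqrt{nK}\,\varepsilon_k-z\|\to0\qquad\text{for some }z=\Pi z.$$

*Then along a subsequence, $\langle Y_K,Y_K+z\rangle\to0$ in probability with respect to $\hat k$. If $x_\infty$ is essentially isolated, then also $Y_K+z\to0$.*

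*Proof. Step 1: Rescaling.* By Lemma C.2, we can choose $k_0$ among the first $\lceil K/\log^2K\rceil$ indices of $\mathcal I_K$, and $k_1$ among the last $\lceil K/\log^2K\rceil$, with

$$\|g_{k_0}\|^2+\|g_{k_1}\|^2=O(K^{-1}\log^5K).$$

By (S1), $|\Phi_{k_0}-\Phi_{k_1}|=O(K^{-1/2-c})$ for some $c>0$. Also $\sum_{k\in\mathcal I_K}\beta_k^2\le CV_K/K^2=o(1/K)$. Put

$$A_K:=\sum_{k_0\le k<k_1}\alpha_k\asymp\frac{\sqrt K}{\log^4K},\qquad \rho_K:=\frac{A_K}{\sqrt{nK}}\asymp\frac1{\log^4K}.$$

Divide $[0,1]$ into consecutive intervals of lengths $\alpha_k/A_K$, for $k_0\le k<k_1$. Let $k(t)$ be the index of the interval containing $t$. For uniform $t$, the total variation distance between the laws of $k(t)$ and $\hat k$ tends to zero. Define

$$p_K(t):=\sqrt{nK}\,g_{k(t)},\qquad y_K(t):=\frac{\bar x_{k(t)}-\bar x_{k_0}}{\rho_K}.$$

Sum (C.2) over $k_0\le k<k_1$ and multiply by $nK/A_K$. The preceding bounds give

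$$\int_0^1\big\langle p_K,\ p_K+\sqrt{nK}\,\varepsilon_{k(t)}\big\rangle\,dt\to0 .$$

Hence $\limsup\|p_K\|_{L^2}\le\|z\|$, and

$$\int_0^1\langle p_K,p_K+z\rangle\,dt\to0.\tag{C.8}$$

Pass to a subsequence along which $p_K$ converges weakly in $L^2$ to some $p$. Since $P_{\bar x_k}z\to z$ and $\alpha_{k_0}/\rho_K\to0$, (C.1) shows that $y_K(t)+\int_0^t(p_K+z)\to0$ uniformly. Therefore $y_K$ converges uniformly to an absolutely continuous curve $y$ with

$$y(0)=0,\qquad \dot y=-(p+z).\tag{C.9}$$

*Step 2: The limiting gradient is orthogonal to the motion.* Fix $\eta$ and apply Lemma 5.1. For large $K$, partition $\{t:0<\|p_K(t)\|\le K^{1/4}\}$ into sets $E_{K,l}$ according to the index supplied by part (b). For $t\in E_{K,l}$,

$$\operatorname{dist}(\bar x_{k(t)},\mathcal A_l)\le CK^{-\kappa/4}=o(\rho_K).\tag{C.10}$$

Along a further subsequence, each $\|p_K\|\mathbf 1_{E_{K,l}}$ converges weakly in $L^2$ to some $\mu_l\ge0$. Their sum has $L^2$ norm at most $\|z\|$.

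Let $J_l$ be the support of the measure $\mu_l\,dt$. Every neighborhood of a point of $J_l$ meets $E_{K,l}$ for all large $K$. Thus (C.10), Lemma 5.1(a) and uniform convergence give

$$|\langle u_l,y(t)-y(t')\rangle|\le C_D\eta\|y(t)-y(t')\|\qquad(t,t'\in J_l).$$

Differentiating at nonisolated points of $J_l$ yields $|\langle u_l,\dot y\rangle|\le C_D\eta\|\dot y\|$ almost everywhere on $J_l$.

On $E_{K,l}$ we have $|\langle p_K,\dot y\rangle|\le\|p_K\|\big(|\langle u_l,\dot y\rangle|+\eta\|\dot y\|\big)$. The set $\{\|p_K\|>K^{1/4}\}$ has measure tending to zero, so by Cauchy–Schwarz it contributes $o(1)$ to $\int|\langle p_K,\dot y\rangle|$. Weak lower semicontinuity now gives

$$\int_0^1|\langle p,\dot y\rangle|\le\sum_l\int_0^1\mu_l\big(|\langle u_l,\dot y\rangle|+\eta\|\dot y\|\big)\le(C_D+1)\,\eta\,\|z\|\,\|\dot y\|_{L^2}.$$

The functions $p$ and $y$ do not depend on $\eta$. Letting $\eta\to0$ and using (C.9), we obtain

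$$\langle p,p+z\rangle=0\quad\text{almost everywhere}.\tag{C.11}$$

*Step 3: Strong convergence.* By (C.8) and (C.11),

$$\|p_K\|_{L^2}^2\to-\int_0^1\langle p,z\rangle=\|p\|_{L^2}^2 .$$

Hence $p_K\to p$ strongly in $L^2$, and $\langle p_K,p_K+z\rangle\to0$ in $L^1$. This proves the first claim.

*Step 4: Essentially isolated limits.* Fix $t$, and choose $t_K\to t$ with $\|p_K(t_K)\|\le K^{1/4}$. By (S2), the points $\bar x_{k(t_K)}$ and $\bar x_{k_0}$ lie within $o(\rho_K)$ of critical points $a_K$ and $a_K'$. Both tend to $x_\infty$, and $(a_K-a_K')/\rho_K\to y(t)$.

If $x_\infty$ is essentially isolated, it follows that $\Sigma(x_\infty)y(t)=0$ for every $t$. Hence $\langle z,\dot y\rangle=0$. With (C.9) and (C.11), this gives $\|\dot y\|^2=-\langle p+z,\dot y\rangle=0$. Thus $p=-z$, and strong convergence proves the second claim. ∎

*Proof of Theorem 6.1(ii)–(iii).* Let $\Lambda_K$ be the average over $\hat k$ of $\min\{1,|\langle Y_K,Y_K+Z_K\rangle|\}$. From any sequence of horizons, extract a subsequence along which (C.7) holds almost surely.

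Fix such a sample path and $M>0$. Any further subsequence with $\|Z_K\|\le M$ contains one along which $Z_K\to z=\Pi z$. By Lemma C.4, it contains one along which $\langle Y_K,Y_K+z\rangle\to0$ in probability over $\hat k$. This makes $Y_K$ tight, so $\Lambda_K\to0$ there too. Consequently $\Lambda_K\mathbf 1\{\|Z_K\|\le M\}\to0$ almost surely along the extracted subsequence.

Since $Z_K$ is tight and the original sequence was arbitrary, $\mathbb E\Lambda_K\to0$. This is (6.1). The same argument, using the second claim of Lemma C.4, proves (iii).

Finally,

$$\|Y_K\|^2=\|Z_K\|^2-\|Y_K+Z_K\|^2+2\langle Y_K,Y_K+Z_K\rangle\le\|Z_K\|^2+o_{\mathbb P}(1).$$

The portmanteau theorem gives (6.2). ∎

## D PROOFS OF THEOREMS 6.2 AND 6.3

*Proof of Theorem 6.2. Step 1: A uniform error bound.* Put $\alpha=\ell/K$. For large $K$, Lemma B.1 applies with $h_k=\sqrt n\,\alpha$. Thus $\beta_k\le C\alpha$, which proves the consensus bound.

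There is no clipping, so $B_k=0$. For $k\le K$, (B.4) gives

$$\mathbb E\|N_k+H_k\|^2\le C(k+k^3\alpha^2)\le Ck,\qquad \|R_k\|\le Ck^2\alpha^2\le C .$$

By (B.5) and Doob's inequality, $\mathbb E\max_{K/2\le k\le K}\|\hat e_k\|^2\le C/K$.

The same calculation at each node gives $\mathbb E\|\mathbf d_k\|^2\le C$. Then (B.6) gives $\mathbb ET_k^2\le C/k^2$. Bounding a maximum by a sum, we get $\mathbb E\max_{K/2\le k\le K}T_k^2\le C/K$. Since $\|v_{i,k}-g_k\|\le\|\hat e_k\|+T_k+Cc_k$, the quantity

$$E_*:=\max_i\max_{K/2\le k\le K}\|v_{i,k}-g_k\|$$

satisfies $\mathbb EE_*^2\le C/K$.

*Step 2: Some iterate has a small gradient.* For all $v$, we have $\langle g_k,v/\|v\|\rangle\ge\|g_k\|-2\|v-g_k\|$. By (B.2), for $K/2\le k<K$,

$$\Phi_{k+1}-\Phi_k\le-\alpha\big(\|g_k\|-2E_*-C_1\alpha\big).$$

Enlarge $C_1$ so that $\|g\|\le\|g_k\|+C_1\alpha$ on the projection onto $\mathcal M$ of the segment from $\bar x_k$ to $\bar x_{k+1}$.

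Suppose that $\|g_k\|>4E_*+2C_1\alpha$ for every $\lceil K/2\rceil\le k<K$. Then each such step lowers $F$ by at least $\alpha\|g_k\|/2$. Every level it crosses contains a point with gradient norm at most $2\|g_k\|$. The intervals $(\Phi_{k+1},\Phi_k)$ are disjoint, and each contributes at least $\alpha/4$ to $\ell_F$. There are at least $K/3$ of them, so $\ell_F\ge\ell/12$, a contradiction.

Hence some such $k$ has $\|g_k\|\le4E_*+2C_1\alpha$. The choice of $\tilde k$ gives $\|g_{\tilde k}\|\le6E_*+2C_1\alpha$. Squaring and taking expectations completes the proof. ∎

*Proof of Theorem 6.3.* Condition on the samples and on the algorithm's randomness. Then $\tilde x_K$ is fixed, and $\vartheta$ is Gaussian with covariance $vI$, where $v=(\rho^{-2}+nK\varsigma^{-2})^{-1}$. Therefore

$$\operatorname{grad}F_\vartheta(\tilde x_K)=g(\tilde x_K)+P_{\tilde x_K}\vartheta$$

is Gaussian with covariance $vI$ on an $m$-dimensional space. Among Gaussians with this covariance, the probability of a centered ball is largest when the mean is zero (Anderson, 1955). The conditional failure probability is thus at least $\mathbb P(nKv\,\chi_m^2\ge t)$, which is the stated bound.

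By the reverse Fatou lemma, the prior mean of the upper limit of the failure probability is at least $\mathbb P(\varsigma^2\chi_m^2\ge t)$. Some fixed $\vartheta$ attains at least this value. ∎
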